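# A Short Proof of Linear Convergence for Training Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does gradient descent fit arbitrary labels on a wide recurrent network, although a single random matrix is reused at every time step? How much work does it take to prove this with only polynomial dependence on the sequence length?

Allen-Zhu, Li and Song showed that GD and SGD train a polynomially wide ReLU Elman network at a linear rate. We give a short proof of their theorem. Weight sharing is handled by one lemma: on the span of a few adaptively chosen vectors, the rows of a Gaussian matrix behave like a typical Gaussian sample. From it we deduce that the Jacobian of the network is well conditioned and nearly constant around initialization. The proof also improves the iteration count from $\delta^{-2}$ to $\delta^{-1}$ in the data separation $\delta$, and its width does not depend on the target accuracy.

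# 1 Introduction

For networks with one hidden layer, the success of over-parameterized training has a simple explanation [10, 12, 13, 16]. The Jacobian of the outputs with respect to the weights is well conditioned at initialization, and it hardly changes while the data are fitted. Training therefore resembles linear least squares.

**Recurrent Neural Networks.** Two obstacles appear for a recurrent neural network (RNN) on sequences of length $L$. The layers are dependent, since they share one weight matrix. That matrix also has spectral norm above one, so layer-by-layer estimates lose a factor $2^{\Omega(L)}$. Allen-Zhu, Li and Song [3] overcame both obstacles in a proof that takes nine appendices. We know of no other proof of their theorem.

## 1.1 Our Question

- *Is there a short proof for RNNs that keeps every bound polynomial in $L$ and adds no assumption?*

**Our Result.** There is. Consider $n$ sequences of length $L$ whose first tokens are $\delta$-separated, with bounded labels in $\mathbb R^d$.

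**Theorem** (informal). *For a ReLU Elman network of width $m\ge \mathsf{poly}(n,d,L,\delta^{-1})$ with Gaussian initialization, both GD and mini-batch SGD reach training loss $\varepsilon$, with high probability, within*
$$\frac{\mathsf{poly}(n,d,L,\log m)}{\delta}\log\frac1\varepsilon\quad\text{iterations.}$$

**Our Contribution.** Three changes account for most of the simplification.

- **Separation.** The two inductions on fresh randomness in [3, Appendices B.2–B.3] become one scalar recursion.
- **Stability.** We take a union bound over all sparse changes of the activation pattern, and then integrate along line segments. This replaces the sparse norm bounds, the $\ell_2+\ell_\infty$ decompositions and the semi-smoothness theorem of [3, Appendices B.5–B.6, C, G].
- **Gradient lower bound.** We average over the output matrix and keep only the derivative of each neuron with respect to its own weights. This replaces the coordinate bounds, the randomness decomposition and the extended McDiarmid inequality of [3, Appendices D–F].

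No lemma of [3] is assumed. Beyond elementary facts, we import only the three classical inequalities in Appendix A.1.

## 1.2 Other Related Works

For feedforward networks, Allen-Zhu, Li and Song [4] obtained a width independent of $\varepsilon$, and Zou and Gu [22] obtained the rate $\delta^{-1}$ for GD. For RNNs, Wang et al. [20] study generalization, building on the estimates of [3]. Cayci and Eryilmaz [7] treat diagonal recurrent matrices and smooth activations. Wide limits with shared weights are studied in [1, 2, 21], with the number of time steps held fixed.

Several of our ingredients are borrowed.

- Exposing a Gaussian matrix along Gram–Schmidt directions is the starting point of [3], and is also used in [6, 21]. We also take from [3] the splitting of coordinates into blocks, the use of small entries of layer products, and the counting of sign changes through small pre-activations.
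- Lemma A.6 is a variant, tolerant to deleted rows, of the weight distribution condition of Hand and Voroninski [11].
- The power series argument in Lemma B.3 is standard [15, 17]. The rate it gives is also known; see [5, Remark 4.7] and the reference there.
- Appendix E follows the near-constant-Jacobian scheme of [10, 16]. Its potential is the distance to the solution set of the linearized problem, an idea used for stochastic methods in [14, 19].

# 2 Notations and Preliminaries

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices and linear maps. As the domain of a linear map, $\mathbb R^{m\times m}$ carries the Frobenius norm. We write $\phi(x)=\max\{x,0\}$, applied coordinatewise, and $\mathbf e_k$ for the standard basis vectors.

## 2.1 Elman Recurrent Neural Network

The setting is that of [3]. For $i\in[n]$ and $\ell\in[L]$, where $L\ge2$, we have inputs $x_{i,\ell}\in\mathbb R^{d_x}$ and labels $y^*_{i,\ell}\in\mathbb R^d$. Let $Y\ge1$ bound the norms of the labels. (A label bound is implicit in the estimate of the initial loss in [3].)

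**Assumption 2.1.** *All inputs have norm at most $1$. Each $x_{i,1}$ is a unit vector with last coordinate $1/\sqrt2$. For some $\delta\in(0,1]$, we have $\|x_{i,1}-x_{j,1}\|\ge\delta$ whenever $i\ne j$.*

For $W\in\mathbb R^{m\times m}$, $A\in\mathbb R^{m\times d_x}$ and $B\in\mathbb R^{d\times m}$, put $h_{i,0}=0$ and
$$g_{i,\ell}=Wh_{i,\ell-1}+Ax_{i,\ell},\qquad D_{i,\ell}=\operatorname{diag}(\mathbf 1_{g_{i,\ell}\ge0}),\qquad h_{i,\ell}=\phi(g_{i,\ell})=D_{i,\ell}\,g_{i,\ell}.$$
We abbreviate $\alpha=(i,\ell)$ and $\alpha^\pm=(i,\ell\pm1)$, and call $\ell$ the layer of $\alpha$.

**Definition 2.2.** *At random initialization all entries are independent. Those of $W$ and $A$ have law $\mathcal N(0,2/m)$, and those of $B$ have law $\mathcal N(0,1/d)$.*

Set $\rho=nLd\log m$ and $\varrho=\rho Y/\delta$.

**Assumption 2.3.** *We have $m\ge3$ and $m\ge\varrho^{C_0}$, for a large enough absolute constant $C_0$.*

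This holds for every $m$ above a fixed polynomial in $n,L,d,Y,\delta^{-1}$. Both assumptions are in force throughout.

The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $O^*(\cdot)$ hides a factor $\varrho^{O(1)}$. None of these constants depends on $C_0$. Thus $O^*(m^{a})\le m^{a'}$ for each of the finitely many pairs of numerical exponents $a<a'$ that we compare.

*With high probability* (w.h.p.) means with probability $1-e^{-\Omega(\rho^2)}$. Since $\rho\ge\log m$, this is preserved by union bounds over $m^{O(1)}$ events.

## 2.2 Objective and Gradient

As in [3], only $W$ is trained. The loss omits layer 1, which does not depend on $W$. With $\mathcal I=[n]\times\{2,\dots,L\}$, define
$$r(W)=(Bh_\alpha-y^*_\alpha)_{\alpha\in\mathcal I},\qquad f(W)=\tfrac12\|r(W)\|^2=\sum_{i=1}^n f_i(W),$$
where $f_i$ collects the terms of sequence $i$. For a direction $Z\in\mathbb R^{m\times m}$, let
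$$\dot h_{i,0}=0,\qquad \dot g_{i,\ell}=W\dot h_{i,\ell-1}+Zh_{i,\ell-1},\qquad \dot h_{i,\ell}=D_{i,\ell}\,\dot g_{i,\ell}.\tag{2.1}$$
The *Jacobian* is the linear map $J(W):Z\mapsto(B\dot h_\alpha)_{\alpha\in\mathcal I}$. The gradient computed by back-propagation is $\nabla f(W)=J(W)^\top r(W)$. For $\nabla f_i$, one sets the residuals of the other sequences to zero.

**Fact 2.4.** *Along any segment $W+sZ$, $s\in[0,1]$, the vectors $g_\alpha,h_\alpha$ are continuous and piecewise polynomial in $s$. Except at finitely many $s$, their derivatives are given by (2.1) at the point $W+sZ$. In particular,*
$$r(W+Z)-r(W)=\int_0^1J(W+sZ)Z\,ds.$$

*Proof.* Induct on the layer. For a continuous piecewise polynomial $u$, the segment splits into finitely many intervals, inside each of which $u$ is positive, negative or identically zero. In all three cases $\phi(u)'=\mathbf 1_{u\ge0}\,u'$. ∎

# 3 Our Results

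**Theorem 1** (GD). *Let $W^{(0)},A,B$ be at random initialization, let $0<\eta\le 1/(\rho^{11}m)$, and let $W^{(t+1)}=W^{(t)}-\eta\nabla f(W^{(t)})$. Then w.h.p.*
$$f(W^{(t)})\le m\exp\Big(-\frac{\eta m\delta}{4\rho^2}\,t\Big)\qquad\text{for all }t\ge0.\tag{3.1}$$

**Theorem 2** (SGD). *Fix $b\in[n]$, and let $S_0,S_1,\dots$ be independent uniformly random $b$-element subsets of $[n]$. With the same initialization and range of $\eta$, the iterates*
$$W^{(t+1)}=W^{(t)}-\eta\,\frac nb\sum_{i\in S_t}\nabla f_i(W^{(t)})$$
*satisfy (3.1) w.h.p. over the initialization and the batches.*

For $\varepsilon\le1/2$ we have $\log(m/\varepsilon)\le\rho\log(1/\varepsilon)$. So both methods give
$$f(W^{(T)})\le\varepsilon\qquad\text{for every}\quad T\ge\frac{4\rho^3}{\eta m\delta}\log\frac1\varepsilon.$$
This contains the precise statements in [3, Appendices H and I], with the same success probability. The table lists the coefficient of $\log(1/\varepsilon)$ in the number of iterations.

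| Method | Step size $\eta$ | In [3] | Here |
|---|---|---|---|
| GD | $\delta/(\rho^{44}m)$ | $\rho^{59}/\delta^2$ | $4\rho^{47}/\delta^2$ |
| SGD | $\delta/(\rho^{42}m)$ | $\rho^{57}/\delta^2$ | $4\rho^{45}/\delta^2$ |
| Both | $1/(\rho^{11}m)$ | not covered | $4\rho^{14}/\delta$ |

**Main Technical Theorems.** Both results follow from two properties of the Jacobian. Let $\widetilde W,A,B$ be at random initialization, and write $\widetilde J=J(\widetilde W)$.

**Theorem 3** (conditioning). *W.h.p.,*
$$\frac{\delta m}{\rho^2}\,I\preceq\widetilde J\widetilde J^\top\preceq\rho^8m\,I.$$

**Theorem 4** (stability). *W.h.p., every $W$ in the ball $\mathcal B=\{W:\|W-\widetilde W\|\le m^{-2/5}\}$ satisfies*
$$\|J(W)-\widetilde J\|\le O^*(m^{3/8}).$$

Up to powers of $\varrho$, the singular values of $\widetilde J$ are $m^{1/2}$, so the change in Theorem 4 is negligible. Fitting the data moves the weights by only $O^*(m^{-1/2})$, which keeps them inside $\mathcal B$.

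# PROOF SKETCH

# 4 Basic Properties at Random Initialization

The network accesses $M=[W\ A]$ only by multiplying it with vectors computed from earlier products. On the span of $q$ such vectors, $M$ acts as a tall $m\times q$ Gaussian matrix. One application of the Vapnik–Chervonenkis inequality then controls every direction of the span at once.

Applied to the forward pass, this shows that norms stay bounded and distinct states stay apart. Hence the activation patterns $D_\alpha$ are quantitatively linearly independent.

Applied to the trajectory of a test vector under $D_{i,\ell}W\cdots D_{i,a+1}W$, it shows that the squared norm grows by a factor of at most $1+\frac1{2L}$ per layer. The failure probability is $e^{-\Omega(m/L^4)}$. This is small enough to cover every way of flipping $O(m^{3/4})$ activations in each layer.

# 5 Proof Sketch of Theorems 3 and 4

For Theorem 4, move $W$ along a segment from $\widetilde W$. While the pre-activations remain close to their initial values, few signs flip. While few signs flip, the pre-activations move slowly. By continuity both statements hold throughout $\mathcal B$. The error in (2.1) is then small in $\ell_1$, and the random output matrix turns this into a small error in $J$.

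For Theorem 3, averaging over $B$ gives a sum of squares over all pairs of a neuron and a weight. We keep only the pairs in which the weight feeds that neuron. Paths that leave a neuron and later return to it contribute little. What remains is bounded below using the Gram matrix of the activation patterns.

# 6 Appendix Roadmap

Appendix A proves the two lemmas on Gaussian matrices, and Appendix B applies them at initialization. Appendix C proves Theorem 4, Appendix D proves Theorem 3, and Appendix E proves Theorems 1 and 2.

# APPENDIX

# A Preliminaries on Probability Theory

## A.1 Classical Inequalities

**Fact A.1** ([8]). *A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$.*

Call an intersection of at most three affine half-spaces, each open or closed, a *cell*. Half-spaces in $\mathbb R^q$ have VC dimension $q+1$, so cells cut out at most $(m+1)^{3(q+1)}$ subsets of any $m$ points.

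**Fact A.2** (Vapnik–Chervonenkis; see [9, Theorem 12.5]). *Draw $m$ i.i.d. points in $\mathbb R^q$. With probability at least $1-8(m+1)^{3(q+1)}e^{-\gamma^2m/32}$, the fraction of the points in every cell is within $\gamma$ of the probability of that cell.*

**Fact A.3** (Hanson–Wright; see [18]). *For $\xi\sim\mathcal N(0,I_q)$, $Q\in\mathbb R^{q\times q}$ and $0\le t\le\sqrt q$,*
$$\Pr\big[|\xi^\top Q\xi-\operatorname{tr}Q|>t\sqrt q\,\|Q\|\big]\le2e^{-\Omega(t^2)}.$$

## A.2 Adaptive Sequences Span Typical Subspaces

Let $M=[W\ A]$ be at random initialization, and let $\xi_1,\dots,\xi_m$ be the rows of the standard Gaussian matrix $G=\sqrt{m/2}\,M$. A sequence $v_1,\dots,v_q\in\mathbb R^{m+d_x}$ is *adaptive* if each $v_j$ is a fixed measurable function of $Mv_1,\dots,Mv_{j-1}$.

**Definition A.4.** *A subspace $V\subseteq\mathbb R^{m+d_x}$ is $\gamma$-typical if:*

*(a) $\|Mw\|^2\le(2+\gamma)\|w\|^2$ and $\|Mw\|_\infty\le\gamma\|w\|$ for all $w\in V$;*

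*(b) for every cell whose half-spaces have normals in $V$, the fraction of $\xi_1,\dots,\xi_m$ in the cell is within $\gamma$ of its standard Gaussian measure.*

**Lemma A.5.** *Let $m^{-1/4}\le\gamma\le1$. The span of an adaptive sequence of length $q\le2nL$ is $\gamma$-typical with probability $1-e^{-\Omega(\gamma^2m)}$.*

*Proof.* Apply Gram–Schmidt to obtain $U=[u_1,\dots,u_q]$. Whenever $v_j$ adds no new direction, use the first standard basis vector outside the current span in its place. Then $u_j$ is a function of $Gu_1,\dots,Gu_{j-1}$.

We claim that, given these $j-1$ vectors, $G$ is standard Gaussian on $\{u_1,\dots,u_{j-1}\}^\perp$. This is clear for $j=1$. If it holds for $j$, then under the conditioning $u_j$ is a fixed unit vector of that space. By rotation invariance, $Gu_j$ and the restriction of $G$ to $\{u_1,\dots,u_j\}^\perp$ are conditionally independent and standard Gaussian. This gives the claim for $j+1$, and shows that $GU$ is an $m\times q$ standard Gaussian matrix.

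Note that $\gamma^2m\ge\sqrt m$ dominates $q\log m$. By Fact A.1, with the stated probability $\|GU\|\le(1+\gamma/5)\sqrt m$ and each row of $GU$ has norm at most $\gamma\sqrt{m/2}$. This gives (a).

A cell with normals in the range of $U$ is the preimage under $U^\top$ of a cell in $\mathbb R^q$ of the same Gaussian measure. So (b) follows from Fact A.2 applied to the rows $U^\top\xi_k$ of $GU$. ∎

The next lemma is deterministic. Let $\psi(\theta)=(\pi-\theta-\sin\theta)/\pi$.

**Lemma A.6.** *Let $V$ be $\gamma$-typical, and let $u,v,w\in V$, where $u,v$ are nonzero and make an angle $\theta$.*

*(a) If $S\subseteq[m]$ contains all but at most $\gamma m$ of the indices $k$ with $(Mu)_k>0$ and $(Mv)_k>0$, then*
$$\sum_{k\in S}(Mw)_k^2\ge\big(\psi(\theta)-12\sqrt\gamma\big)\|w\|^2.$$

*(b) If a diagonal $0/1$ matrix $D$ differs from $\operatorname{diag}(\mathbf 1_{Mu\ge0})$ in at most $\gamma m$ entries, then*
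$$\big|\,\|DMw\|^2-\|w\|^2\big|\le13\sqrt\gamma\,\|w\|^2.$$

*Proof.* Assume $\|w\|=1$, and let $\xi$ be standard Gaussian.

(a) The set $\mathcal C=\{y:\langle y,u\rangle>0,\ \langle y,v\rangle>0\}$ is a wedge of opening $\pi-\theta$. Integrating in polar coordinates, $2\,\mathbb E[\mathbf 1_{\xi\in\mathcal C}\,\xi\xi^\top]$ has eigenvalues $(\pi-\theta\pm\sin\theta)/\pi$ on a plane containing $u,v$, and $(\pi-\theta)/\pi$ on its orthogonal complement. The smallest of these is $\psi(\theta)$.

For $t>0$, the set $\{y\in\mathcal C:\langle y,w\rangle^2>t\}$ is a disjoint union of two cells. Hence
$$\begin{aligned}
\sum_{k\in S}(Mw)_k^2&=2\int_0^\infty\frac{|\{k\in S:\langle\xi_k,w\rangle^2>t\}|}{m}\,dt\\
&\ge2\int_0^{1/\sqrt\gamma}\Big(\Pr[\xi\in\mathcal C,\ \langle\xi,w\rangle^2>t]-3\gamma\Big)dt\\
&\ge2\,\mathbb E\big[\mathbf 1_{\xi\in\mathcal C}\langle\xi,w\rangle^2\big]-12\sqrt\gamma.
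\end{aligned}$$
The last step bounds the omitted tail using $\Pr[\langle\xi,w\rangle^2>t]\le3/t^2$.

(b) Apply (a) to the pairs $(u,u)$ and $(-u,-u)$. It shows that $\|DMw\|^2$ and $\|(I-D)Mw\|^2$ are each at least $1-12\sqrt\gamma$. Their sum is at most $2+\gamma$. ∎

# B Basic Properties at Random Initialization

In this appendix $W,A$ are at random initialization. Let $z_\alpha=(h_{\alpha^-},x_\alpha)$, so that $g_\alpha=Mz_\alpha$. Listed layer by layer, the $z_\alpha$ form an adaptive sequence. By Lemma A.5, the event
$$\mathcal E=\{\text{the span of all the }z_\alpha\text{ is }m^{-1/4}\text{-typical}\}$$
holds w.h.p. Lemmas B.1–B.3 are deterministic consequences of $\mathcal E$.

## B.1 Forward Propagation

**Lemma B.1.** *On $\mathcal E$, for every $\alpha$:*

*(a) $\|z_\alpha\|^2$ and $\|h_\alpha\|^2$ lie in $[1/2,\,2L]$;*

*(b) at most $2m^{3/4}$ coordinates of $g_\alpha$ have absolute value at most $m^{-3/4}$.*

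*Proof.* (a) We have $\|z_{i,1}\|=1$ and $0\le\|z_{\alpha^+}\|^2-\|h_\alpha\|^2\le1$. By Lemma A.6(b) with $u=w=z_\alpha$, the ratio $\|h_\alpha\|^2/\|z_\alpha\|^2$ is within $\frac1{2L}$ of $1$. By induction, both squared norms in layer $\ell$ lie between $(1-\frac1{2L})^\ell\ge\frac12$ and $\ell(1+\frac1{2L})^\ell\le2L$.

(b) By (a), for each such coordinate $k$ the row $\xi_k$ lies in the slab $\{y:|\langle y,z_\alpha\rangle|\le m^{-1/4}\|z_\alpha\|\}$. This is a cell of Gaussian measure at most $m^{-1/4}$. ∎

## B.2 Forward Separation

Let $\theta_{\alpha\beta}$ be the angle between $z_\alpha$ and $z_\beta$.

**Lemma B.2.** *On $\mathcal E$, we have $\sin\theta_{\alpha\beta}\ge\Omega(\delta/L^{3/2})$ for all $\alpha\ne\beta$.*

*Proof.* We first check that $\theta_{\alpha\beta}\le5\pi/6$. Two first tokens have nonnegative inner product, because of their last coordinates. Otherwise we may assume that $\alpha$ is not in layer 1, and then $\|x_\alpha\|^2\le\frac23\|z_\alpha\|^2$ by Lemma B.1. Hidden states have nonnegative coordinates, so
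$$\langle z_\alpha,z_\beta\rangle\ge\langle x_\alpha,x_\beta\rangle\ge-\sqrt{2/3}\,\|z_\alpha\|\|z_\beta\|\ge\cos(5\pi/6)\,\|z_\alpha\|\|z_\beta\|.$$

Now consider the distance from $z_\alpha$ to the line through $z_\beta$,
$$\sigma_{\alpha\beta}=\min_{t\in\mathbb R}\|z_\alpha-tz_\beta\|=\|z_\alpha\|\sin\theta_{\alpha\beta}.$$
On the coordinates where $g_\alpha$ and $g_\beta$ are both positive, $h_\alpha-th_\beta$ agrees with $M(z_\alpha-tz_\beta)$. So Lemma A.6(a) gives, for every $t$,
$$\|z_{\alpha^+}-tz_{\beta^+}\|^2\ge\|h_\alpha-th_\beta\|^2\ge\big(\psi(\theta_{\alpha\beta})-12m^{-1/8}\big)\sigma_{\alpha\beta}^2.$$
On $[0,5\pi/6]$ we have $\psi(\theta)\ge\psi(5\pi/6)>0$ and $1-\psi(\theta)=O(\sin\theta)$. Also $\sin\theta_{\alpha\beta}\le\sqrt2\,\sigma_{\alpha\beta}$. Therefore, if $\sigma_{\alpha\beta}>0$,
$$\frac1{\sigma_{\alpha^+\beta^+}}\le\frac{1+O(m^{-1/8})+O(\sin\theta_{\alpha\beta})}{\sigma_{\alpha\beta}}\le\frac{1+1/L}{\sigma_{\alpha\beta}}+O(1).\tag{B.1}$$

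To start the recursion, let $\beta$ be in layer 1 and $\alpha\ne\beta$.

- If $\alpha$ is also in layer 1, then $\sigma_{\alpha\beta}^2=1-\cos^2\theta_{\alpha\beta}\ge1-\cos\theta_{\alpha\beta}\ge\delta^2/2$.
- Otherwise $\sigma_{\alpha\beta}^2\ge\|h_{\alpha^-}\|^2\ge1/2$, because $z_\beta=(0,x_\beta)$.

Up to order, every pair of distinct indices is reached from such a pair in fewer than $L$ steps of (B.1). Thus $1/\sigma_{\alpha\beta}=O(\delta^{-1}+L)$. The lemma follows since $\|z_\alpha\|\le\sqrt{2L}$. ∎

**Lemma B.3.** *On $\mathcal E$, the matrix $\Sigma=\big(\frac1m\operatorname{tr}(D_\alpha D_\beta)\big)_{\alpha,\beta\in\mathcal I}$ has smallest eigenvalue $\Omega(\delta/(nL^2))$.*

*Proof.* Let $R=(\cos\theta_{\alpha\beta})$, which is a Gram matrix of unit vectors. By typicality, $\Sigma_{\alpha\beta}$ is within $m^{-1/4}$ of
$$\frac{\pi-\theta_{\alpha\beta}}{2\pi}=\frac14+\frac{\arcsin R_{\alpha\beta}}{2\pi}=\frac14+\frac1{2\pi}\sum_{j\ge0}\kappa_jR_{\alpha\beta}^{2j+1},\qquad\kappa_j=\frac{\binom{2j}j}{4^j(2j+1)}=\Omega\big((j+1)^{-3/2}\big).$$
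The constant matrix and all entrywise powers of $R$ are positive semidefinite.

Let $\nu=\Omega(\delta/L^{3/2})$ be the bound of Lemma B.2, and let $j_0=\lceil\nu^{-2}\log(2nL)\rceil$. For $j\ge j_0$, the off-diagonal entries of $(R_{\alpha\beta}^{2j+1})$ have absolute value at most $(1-\nu^2)^j\le\frac1{2nL}$. By diagonal dominance that matrix is $\succeq I/2$. Since $\sum_{j\ge j_0}\kappa_j=\Omega(j_0^{-1/2})$,
$$\lambda_{\min}(\Sigma)\ge\Omega\Big(\frac{\nu}{\sqrt{\log(2nL)}}\Big)-nL\,m^{-1/4}\ge\Omega\Big(\frac\delta{nL^2}\Big).\qquad∎$$

## B.3 Intermediate Layers

Write $P_{i,a\to\ell}=D_{i,\ell}W\cdots D_{i,a+1}W$ for $a<\ell$, and $P_{i,\ell\to\ell}=I$.

**Lemma B.4.** *W.h.p., for all $i\in[n]$ and $1\le a<\ell\le L$:*

*(a) $\|D'_\ell W\cdots D'_{a+1}W\|\le O(L^2)$ for all diagonal $0/1$ matrices $D'_j$ such that each $D'_j$ differs from $D_{i,j}$ in at most $3m^{3/4}$ entries;*

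*(b) every entry of $P_{i,a\to\ell}$ has absolute value at most $2m^{-1/4}$.*

*Proof.* Before drawing $M$, fix $i,a,\ell$, a unit vector $v\in\mathbb R^m$, and sets $E_1,\dots,E_L\subseteq[m]$ of size at most $3m^{3/4}$. Let $D'_j$ be $D_{i,j}$ with the diagonal entries in $E_j$ flipped. Put $v_a=v$ and $v_j=D'_jWv_{j-1}$ for $a<j\le\ell$. The products $Mz_{i,j}$ determine all the $D'_j$, so the sequence
$$z_{i,1},\dots,z_{i,L},\ (v_a,0),\dots,(v_{\ell-1},0)$$
is adaptive. Suppose its span is $\gamma$-typical, where $\max_j|E_j|/m\le\gamma\le(26L)^{-2}$. On $\mathcal E$ each $z_{i,j}$ is nonzero, so Lemma A.6(b) with $u=z_{i,j}$ and $w=(v_{j-1},0)$ yields
$$\|v_j\|^2\le\Big(1+\frac1{2L}\Big)^{j-a}\le2\qquad(a\le j\le\ell).\tag{B.2}$$

(a) Take $\gamma=(26L)^{-2}$. By Lemma A.5, typicality fails with probability at most $e^{-cm/L^4}$ for an absolute constant $c>0$.

Split $[m]$ into $s=O(L^4)$ blocks of size at most $cm/(4L^4)$. The unit vectors supported on one block have a $\frac12$-net of size at most $5^{cm/(4L^4)}\le e^{cm/(2L^4)}$. There are only $e^{O^*(m^{3/4})}$ choices for the block, the indices $i,a,\ell$ and the sets $E_j$. So w.h.p. (B.2) holds for all these choices and all net points $v$.

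Each product then has norm at most $2\sqrt2$ on each block. By Cauchy–Schwarz, it has norm at most $2\sqrt{2s}=O(L^2)$ on $\mathbb R^m$.

(b) Take $\gamma=m^{-1/4}$, all $E_j$ empty, and $v=\mathbf e_k$. Definition A.4(a) and (B.2) give $\|v_\ell\|_\infty\le\|Wv_{\ell-1}\|_\infty\le\sqrt2\,\gamma$. Conclude by Lemma A.5 and a union bound over $i,a,\ell,k$. ∎

# C Stability After Adversarial Perturbation (Theorem 4)

Here tildes mark quantities computed at the initialization $\widetilde W$, and unmarked quantities are computed at $W$. We assume the conclusions of Appendix B for $\widetilde W$. We also assume $\|\widetilde W\|\le3$, which holds w.h.p. by Fact A.1.

**Lemma C.1.** *Every $W\in\mathcal B$ has the following properties, for all $\alpha$:*

*(a) $\|h_\alpha-\widetilde h_\alpha\|\le\|g_\alpha-\widetilde g_\alpha\|\le m^{-3/8}$;*

*(b) $D_\alpha$ and $\widetilde D_\alpha$ differ in at most $3m^{3/4}$ entries;*

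*(c) $\|\dot h_\alpha\|\le\|\dot g_\alpha\|\le O(L^{7/2})\|Z\|$ for every direction $Z$.*

*Proof.* The left inequalities in (a) and (c) always hold. We first show that any $W\in\mathcal B$ satisfying (a) for all $\alpha$ also satisfies (b) and (c).

If the activation of coordinate $k$ changes, then $|(\widetilde g_\alpha)_k|\le m^{-3/4}$ or $|(g_\alpha-\widetilde g_\alpha)_k|>m^{-3/4}$. By Lemma B.1(b) at most $2m^{3/4}$ coordinates are of the first kind. By (a) at most $m^{3/4}$ are of the second kind. This is (b).

For (c), fix $i$ and drop it from the notation. Unrolling (2.1) gives
$$\dot h_\ell=\sum_{a=1}^\ell\big(D_\ell\widetilde W\cdots D_{a+1}\widetilde W\big)D_a\Big((W-\widetilde W)\dot h_{a-1}+Zh_{a-1}\Big).$$
By (b), Lemma B.4(a) applies to these products. By (a) and Lemma B.1, $\|h_{a-1}\|=O(\sqrt L)$. So $\mu=\max_\ell\|\dot h_\ell\|$ satisfies
$$\mu\le O(L^3)\big(m^{-2/5}\mu+\sqrt L\,\|Z\|\big),$$
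and hence $\mu\le O(L^{7/2})\|Z\|$. Since $\|W\|\le4$, (2.1) gives a bound of the same order for $\dot g_\ell$.

It remains to prove (a). Suppose it fails at some $W\in\mathcal B$, and put $Z=W-\widetilde W$. By continuity, there is a first $s\in(0,1)$ at which $\max_\alpha\|g_\alpha-\widetilde g_\alpha\|$, evaluated at $\widetilde W+sZ$, equals $m^{-3/8}$. Up to that point of the segment (a) holds, and so does (c). Integrating (c) by Fact 2.4 gives $m^{-3/8}\le O(L^{7/2})\,m^{-2/5}$, which contradicts Assumption 2.3. ∎

*Proof of Theorem 4.* Given $\widetilde W$ and $A$, each entry of each $B\widetilde P_{i,a\to\ell}$ is a centered Gaussian with standard deviation $O(L^2)$. So w.h.p. all these entries are $O^*(1)$.

Let $W\in\mathcal B$ and $\|Z\|_F\le1$, and again drop $i$. Let $\Delta_\ell$ be the value of $\dot h_\ell$ at $W$ minus its value at $\widetilde W$. Subtracting the two copies of (2.1) gives $\Delta_\ell=\widetilde D_\ell\widetilde W\Delta_{\ell-1}+u_\ell$, where
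$$u_\ell=(D_\ell-\widetilde D_\ell)\dot g_\ell+\widetilde D_\ell\Big((W-\widetilde W)\dot h_{\ell-1}+Z(h_{\ell-1}-\widetilde h_{\ell-1})\Big).$$
By Lemma C.1, the first term has at most $3m^{3/4}$ nonzero coordinates and Euclidean norm $O^*(1)$. The second has Euclidean norm $O^*(m^{-3/8})$. Cauchy–Schwarz gives $\|u_\ell\|_1\le O^*(m^{3/8})$. Therefore each coordinate of
$$B\Delta_\ell=\sum_{a=1}^\ell B\widetilde P_{a\to\ell}\,u_a$$
is $O^*(m^{3/8})$. These are the coordinates of $(J(W)-\widetilde J)Z$, and there are at most $nLd$ of them. ∎

# D Gradient Bound at Random Initialization (Theorem 3)

*Proof of Theorem 3.* Everything here is at initialization, so we omit tildes. Fix $W,A$ satisfying the conclusions of Appendix B. For $\alpha=(i,\ell)\in\mathcal I$, let $H_\alpha$ be the linear map $Z\mapsto\dot h_\alpha$. By (2.1) and Lemmas B.1 and B.4,
$$H_\alpha Z=\sum_{a=2}^\ell P_{i,a\to\ell}D_{i,a}Zh_{i,a-1},\qquad\|H_\alpha\|\le O(L^{7/2}).\tag{D.1}$$
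Define the positive semidefinite matrix $\Theta=\big(\operatorname{tr}(H_\alpha H_\beta^\top)\big)_{\alpha,\beta\in\mathcal I}$.

**Step 1: averaging over $B$.** The $(\alpha,\beta)$ block of $JJ^\top$ is $BH_\alpha H_\beta^\top B^\top$, and its mean is $\frac1d\Theta_{\alpha\beta}I_d$. Each entry of the block is a quadratic form, of norm $O(L^7)$, in the $dm$ standard Gaussian entries of $\sqrt d\,B$. Fact A.3 with $t=\rho$ shows that w.h.p.
$$\big\|JJ^\top-\tfrac1d\,\Theta\otimes I_d\big\|\le O^*(\sqrt m).\tag{D.2}$$
Since $\|\Theta\|\le\operatorname{tr}\Theta\le nL\cdot m\cdot O(L^7)$, the upper bound follows.

**Step 2: keeping one row per neuron.** For a unit vector $w\in\mathbb R^{\mathcal I}$,
$$w^\top\Theta w=\sum_{k=1}^m\Big\|\sum_\alpha w_\alpha H_\alpha^\top\mathbf e_k\Big\|_F^2 .$$
In the $k$-th summand we keep only the $k$-th row. By (D.1), the $k$-th row of the $m\times m$ matrix $H_\alpha^\top\mathbf e_k$ is
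$$\sum_{a=2}^\ell(P_{i,a\to\ell})_{kk}\,(D_{i,a})_{kk}\,h_{i,a-1}^\top.$$
The term $a=\ell$ equals $(D_\alpha)_{kk}\,h_{\alpha^-}^\top$. By Lemma B.4(b), the other terms have total norm $O^*(m^{-1/4})$. The triangle inequality now gives
$$\sqrt{w^\top\Theta w}\ge\Big(\sum_{k=1}^m\Big\|\sum_\alpha w_\alpha(D_\alpha)_{kk}\,h_{\alpha^-}\Big\|^2\Big)^{1/2}-O^*(m^{1/4}).$$
By Lemmas B.1 and B.3, the sum over $k$ is
$$m\sum_{\alpha,\beta}\Sigma_{\alpha\beta}\,\langle w_\alpha h_{\alpha^-},w_\beta h_{\beta^-}\rangle\ \ge\ m\,\lambda_{\min}(\Sigma)\sum_\alpha w_\alpha^2\|h_{\alpha^-}\|^2\ \ge\ \Omega\Big(\frac{\delta m}{nL^2}\Big).$$
So $\lambda_{\min}(\Theta)\ge\Omega(\delta m/(nL^2))$. By (D.2), $\lambda_{\min}(JJ^\top)\ge\Omega(\delta m/(nL^2d))\ge\delta m/\rho^2$. ∎

# E Convergence Rate of GD and SGD (Theorems 1 and 2)

*Proof of Theorems 1 and 2.* Theorem 1 is the case $b=n$ of Theorem 2. Write $\widetilde W=W^{(0)}$ and $r_t=r(W^{(t)})$. By Lemma B.1 and the Gaussian tail bound for $B$, w.h.p. $\|r_0\|\le O^*(1)$. Fix an initialization for which this bound and Theorems 3 and 4 hold. Put
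$$K=\widetilde J\widetilde J^\top,\qquad\lambda=\frac{\delta m}{\rho^2},\qquad\Lambda=\rho^8m,\qquad p=\frac bn,\qquad\tau=\frac\eta p.$$
Then $\lambda I\preceq K\preceq\Lambda I$ and $\tau\Lambda\le\rho^{-2}$. Let $\Pi_t$ be the projection onto the coordinates of the sequences in $S_t$. The update reads
$$W^{(t+1)}=W^{(t)}-\tau J(W^{(t)})^\top\Pi_tr_t.$$

**Step 1: the batches.** Let $X_t=\|\Pi_tr_t\|^2/\|r_t\|^2\in[0,1]$, with $X_t=p$ if $r_t=0$. Given the past, $X_t$ has mean $p$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(pt/2-\sum_{s<t}X_s)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-\rho^2}$,
$$\sum_{s<t}X_s\ge\frac{pt}2-\rho^2\qquad\text{for all }t.\tag{E.1}$$
We assume (E.1) from now on.

**Step 2: one iteration.** Suppose $W^{(t)},W^{(t+1)}\in\mathcal B$. The ball is convex, so Fact 2.4 and Theorem 4 give
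$$r_{t+1}=r_t-\tau(K+\Xi_t)\Pi_tr_t,\qquad\|\Xi_t\|\le O^*(m^{7/8}).$$
We measure residuals in the norm $\|r\|_*=\|K^{-1/2}r\|$, which satisfies $\lambda\|r\|_*^2\le\|r\|^2\le\Lambda\|r\|_*^2$. For the main term,
$$\|r_t-\tau K\Pi_tr_t\|_*^2\le\|r_t\|_*^2-(2\tau-\tau^2\Lambda)\|\Pi_tr_t\|^2\le(1-\tau\lambda X_t)\|r_t\|_*^2.$$
For the error term,
$$\|\tau\Xi_t\Pi_tr_t\|_*\le\tau\|\Xi_t\|\sqrt{\Lambda/\lambda}\,\|r_t\|_*\le\tfrac18\tau\lambda p\,\|r_t\|_*.$$
Together these give
$$\|r_{t+1}\|_*\le\exp\big(-\tau\lambda(X_t/2-p/8)\big)\|r_t\|_*.\tag{E.2}$$

**Step 3: staying in the ball.** Suppose $W^{(0)},\dots,W^{(t)}\in\mathcal B$. Multiply the inequalities (E.2), and use (E.1) and $\tau\lambda\rho^2\le1$. For every $s\le t$ we get
$$\|r_s\|\le2\sqrt{\Lambda/\lambda}\;e^{-\eta\lambda s/8}\|r_0\|\le O^*(1)\,e^{-\eta\lambda s/8}.\tag{E.3}$$
Since $\|J(W)\|\le2\sqrt\Lambda$ on $\mathcal B$,
$$\|W^{(t+1)}-\widetilde W\|_F\le\sum_{s\le t}2\tau\sqrt\Lambda\,\|r_s\|\le O^*(\eta\sqrt m)\cdot\frac{16}{\eta\lambda}=O^*(m^{-1/2})\le m^{-2/5}.$$
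So $W^{(t+1)}\in\mathcal B$. By induction all iterates lie in $\mathcal B$, and (E.3) holds for all $s$. Squaring (E.3) and using $O^*(1)\le m$ gives (3.1). ∎
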